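\documentclass[number]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newproof{prf}{Proof}

\newcommand{\A}{\mathcal{A}}
\newcommand{\wm}{\mathit{wm}}
\newcommand{\cost}{\mathit{cost}}
\newcommand{\rd}[1]{\langle #1\rangle}

\begin{document}

\title{Competitive ridesharing auctions without downward closed alternatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Weighted Minimum Surplus (WMS) auction selects the trip that would earn the most from a uniform surcharge over the reserve prices, but it may collect little of that amount. We determine how much can be collected when the feasible trips form an arbitrary public family of sets of at most $k$ passengers and serving nobody is allowed. Let $W_d$ be the largest weighted minimum surplus left after the worst deletion of $d$ passengers. For every fixed $d\ge1$, the optimal competitive ratio against $W_d$, among individually rational auctions that are strategy-proof in expectation, is $\Theta(\ln^{(d+1)}k)$, where the logarithm is iterated $d+1$ times. For $d=1$, a lottery over deterministic strategy-proof auctions has ratio $(1+o(1))\ln\ln k$, which is optimal within a factor $2+o(1)$, whereas the best deterministic ratio is exactly $k$ and is attained by WMS. All our auctions are budget-balanced in every outcome.
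\end{abstract}

\maketitle

\section{Introduction}

A shared ride can be worth operating for a group of passengers and not for a part of that group. A long detour may be covered by five fares and not by four. For this reason, the sets of passengers that a ridesharing system is willing to serve need not be \emph{downward closed}: removing a passenger from a feasible trip can make it infeasible.

Schwarzstein and Schouery~\cite{SS} model this situation by giving each passenger a reserve price and admitting only the trips whose reserve prices cover the driver's cost. The \emph{surplus} of a passenger is their bid minus their reserve price. The \emph{weighted minimum surplus} of a trip is its size times the smallest surplus in it, which is the most that a uniform surcharge can raise from the trip. Their WMS auction serves a trip $A^*$ that maximizes this quantity.

The surcharge that WMS actually collects from a winner $i$ is $\wm_i^*/|A'_i|$. Here $\wm_i^*$ is the best weighted minimum surplus of a trip without $i$, and $A'_i$ is the largest trip through which $i$ could win. If the denominator were $|A^*|$, the surcharges would add up to at least $\min_i\wm_i^*$, as one would hope for in a second-price auction. However, $A'_i$ can be much larger than $A^*$. We ask whether some other strategy-proof auction collects a constant fraction of $\min_i\wm^*_i$ for every family of trips. The answer is no, but the unavoidable loss is only doubly logarithmic in the size of a trip. Moreover, each further passenger deleted from the benchmark applies one more logarithm to the loss.

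\subsection{Literature Review}

Comparing the profit of an auction with that of the best single price, on every input, goes back to the work of Goldberg et al.~\cite{GHKSW} on digital goods, where all sets of bidders are feasible. No auction can compete with a single very high bid, so the benchmark must be weakened. Deleting a bidder, as Micali and Valiant~\cite{MV} do for social welfare, is one way to do so. For digital goods, $\min_i\wm_i^*$ is the best revenue of a multi-unit Vickrey auction, and Chen et al.~\cite{CGL} show that the optimal ratio against it tends to $e-1$. Aggarwal et al.~\cite{AFGHIS} show that deterministic auctions cannot have a constant ratio without an additive loss.

Constant ratios are also known beyond digital goods. Hartline and Yan~\cite{HY} and Ha and Hartline~\cite{HH} obtain them against an envy-free benchmark in symmetrized downward closed environments. The closest work to ours is that of Karlin et al.~\cite{KNP}, who compete with the best fixed price in every downward closed environment. These results rest on the freedom to reject individual bidders, such as those in a random sample or those who fail a consistency check. That freedom is absent in our setting.

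Less is known without downward closure. Fiat et al.~\cite{FGHK} treat particular cost structures, such as multicast trees. Kleinberg and Yuan~\cite{KY} allow arbitrary feasibility constraints, but assume known independent distributions and compare revenue with welfare. The welfare and profit guarantees stated in~\cite{SS} assume that passengers can be removed from a trip. We are not aware of an earlier analysis of the single-price benchmark for arbitrary families. A ratio of order $\ln\ln k$ also appears in the work of Goel et al.~\cite{GKP}, for a different benchmark (core revenue) in a particular downward closed environment.

We borrow two tools. Serving the largest set that can split a target amount equally is the profit extractor of~\cite{FGHK}, based on the cost sharing of Moulin and Shenker~\cite{MS}. Rounding to a randomly shifted geometric grid is due to Goldberg and Hartline~\cite{GH}. The nested scales in our lower bound are similar in spirit to those used by Bun et al.~\cite{BNSV} in differential privacy.

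\subsection{Our contribution}

Let $W_d$ be the best weighted minimum surplus that remains after the worst deletion of $d$ passengers, so that $W_1=\min_i\wm_i^*$. Let $\alpha_d(k)$ be the best competitive ratio against $W_d$ that can be guaranteed for all families of trips of size at most $k$, by individually rational auctions that are strategy-proof in expectation and may serve nobody. We write $\ln^{(j)}$ for the $j$-fold iterated logarithm. Our main result is that, for every fixed $d\ge1$,
\[
\alpha_d(k)=\Theta\bigl(\ln^{(d+1)}k\bigr)\qquad\text{as }k\to\infty .
\]
The constant in the upper bound depends exponentially on $d$. For $d=1$ we prove the sharper bounds
\[
\bigl(\tfrac12-o(1)\bigr)\ln\ln k\le\alpha_1(k)\le(1+o(1))\ln\ln k,
\]
and the auction for this upper bound remains strategy-proof when its coins are revealed.

Two short adaptations of known arguments put these bounds in context. Against $W_1$, the best deterministic ratio is exactly $k$, so WMS is an optimal deterministic auction. For downward closed families, a randomized auction has ratio $8$. Hence the growth of $\alpha_d(k)$ is caused by the lack of downward closure.

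\paragraph{Paper organization} Section~\ref{sec:model} defines the model and the benchmarks. Section~\ref{sec:auctions} settles the deterministic case and presents our two auctions. Section~\ref{sec:lower} proves the matching lower bounds, and Section~\ref{sec:conclusion} lists some open questions. Downward closed families are treated in~\ref{app:dc}.

\section{Competitive analysis of ridesharing auctions}\label{sec:model}

There is a finite set $I$ of passengers. Passenger $i$ has a private value $v_i$ for being served, a public reserve price $r_i$, and surplus $s_i=v_i-r_i$. There is a public family $\A$ of nonempty subsets of $I$, called \emph{trips}. Every trip $A$ satisfies $\sum_{i\in A}r_i\ge\cost(A)$ and $|A|\le k$, where $k\ge2$. An auction serves either one trip or, at no cost, nobody. Utility is the value received minus the price paid.

We regard $s_i$ as the bid and assume that $s_i\ge0$. The auctions that we propose never serve a passenger of surplus zero, so a negative surplus can simply be read as zero. For a trip $A$ and an integer $d\ge1$, let
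\[
\wm(A)=|A|\min_{i\in A}s_i,\qquad
W_d(s)=\min_{\substack{D\subseteq I\\ |D|\le d}}\ \max_{\substack{A\in\A\\ A\cap D=\emptyset}}\wm(A),
\]
where an empty maximum is $0$. Thus, for $R>0$, we have $W_d\ge R$ if and only if no set of at most $d$ passengers meets all trips with $\wm(A)\ge R$. If the trips are the singletons, then $W_d$ is the $(d+1)$-th highest surplus.

Let $x_i(s)$ be the probability that $i$ is served, and let $q_i(s)$ be the expected payment of $i$ minus $r_ix_i(s)$. The \emph{surplus profit} is $\sum_iq_i(s)$. It is a lower bound on the expected payments minus the expected cost. An auction is \emph{$\alpha$-competitive} against $W_d$ if its surplus profit is at least $W_d(s)/\alpha$ for every~$s$.

An auction is \emph{strategy-proof in expectation} if truthful bidding maximizes expected utility whatever the other bids are, and it is \emph{individually rational} if this utility is nonnegative. It is \emph{universally strategy-proof} if it is a lottery over deterministic strategy-proof auctions. We define $\alpha_d(k)$ as the infimum of the numbers $\alpha$ such that every family $\A$ as above has an individually rational auction that is strategy-proof in expectation and $\alpha$-competitive against $W_d$.

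\begin{theorem}[Myerson~\cite{Myerson}]\label{thm:myerson}
If an auction is individually rational and strategy-proof in expectation, then each $x_i$ is nondecreasing in $s_i$ and
\begin{equation}\label{eq:pay}
q_i(s)\le\int_0^{s_i}\bigl(x_i(s)-x_i(t,s_{-i})\bigr)\,dt .
\end{equation}
Conversely, if each $x_i$ is nondecreasing in $s_i$ and \eqref{eq:pay} holds with equality, then the auction has both properties.
\end{theorem}

We describe our auctions by their allocation rules. The value $q_i$ is given by equality in~\eqref{eq:pay}, a served passenger pays $r_i+q_i/x_i$, and the others pay nothing. This price lies in $[r_i,v_i]$. Hence, in every outcome, no passenger has negative utility and the auction is \emph{budget-balanced}, that is, the payments cover the cost. For a deterministic rule the price is the critical value. We will bound payments through the following consequence of equality in~\eqref{eq:pay}: for $\gamma>0$,
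\begin{equation}\label{eq:drop}
x_i(t,s_{-i})\le x_i(s)-\gamma\ \text{ for all }t<\theta
\quad\Longrightarrow\quad q_i(s)\ge\gamma\theta .
\end{equation}
Note that the premise forces $\theta\le s_i$.

\section{Auctions}\label{sec:auctions}

We first show that randomization is needed to improve on WMS. We then present a simple auction for $d=1$, which is also a component of the auction for general~$d$.

\subsection{Deterministic auctions}

The lower bound below is a quantitative variant of the impossibility result of Aggarwal et al.~\cite{AFGHIS}.

\begin{theorem}\label{thm:det}
The WMS auction is $k$-competitive against $W_1$. There is a family of trips of size at most $k$ for which no deterministic, strategy-proof and individually rational auction is $\alpha$-competitive against $W_1$ with $\alpha<k$.
\end{theorem}

\begin{prf}
If $i$ bids less than $\wm_i^*/k$, then every trip containing $i$ loses to a trip without $i$. So each winner of WMS has $q_i\ge\wm_i^*/k\ge W_1/k$.

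For the second claim, let $I=\{0,\dots,k\}$ and let $\A$ consist of all nonempty sets of size at most $k$. Suppose that an auction has ratio $\alpha<k$. By~\eqref{eq:pay}, a loser has $q_i\le0$, and for a winner $q_i$ is at most any bid with which they would win.

At $(1,\dots,1)$ somebody is served, say passenger $0$. At $(h,1,\dots,1)$ with $h\ge1$, we then have $q_0\le1<k/\alpha\le W_1/\alpha$, so another passenger is served too. Some passenger, say $1$, is served there for an unbounded set of values $h$. Choose $h$ and $h'$ in this set with $h>\alpha k$ and $h'>\max\{h,\alpha(h+k)\}$, and consider the profiles $(h,h',1,\dots,1)$ and $(h',h',1,\dots,1)$. In both of them, $q_i\le1$ for all $i\ge1$. In the first, $W_1/\alpha\ge h/\alpha>k$, so passenger $0$ is served. Hence $q_0\le h$ in the second, where the surplus profit is at most $h+k<h'/\alpha\le W_1/\alpha$. This is a contradiction.\qed
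\end{prf}

\subsection{Rounded auction}

A \emph{grid} is a set $\{\Lambda^{U+j}:j\in\mathbb Z\}$ with $\Lambda>1$. Given a grid, let $\rd z$ be the largest grid point that is at most $z$, with $\rd0=0$. The \emph{level} of a trip $A$ is $\rd{\wm(A)}$. Sort a family of trips by decreasing level, then by decreasing size, and then by a fixed total order. The \emph{leader} of the family is its first trip if that trip has positive level. Otherwise the leader is $\emptyset$, with level $0$.

\begin{lemma}\label{lem:leader}
Fix a grid and a family of trips. Let $s'$ be obtained from $s$ by raising $s_i$, and let $C$ and $C'$ be the leaders at $s$ and $s'$.
\begin{enumerate}
\item[(a)] If $i\notin C'$, then $C=C'$, with the same level at both profiles.
\item[(b)] If $i\in C$, then $i\in C'$ and $|C'|\le|C|$.
\end{enumerate}
\end{lemma}

\begin{prf}
In going from $s'$ to $s$ no level increases, and the level of a trip without $i$ does not change. This gives (a), and hence the first claim of (b). Let $R$ be the level of $C$ at $s$, and suppose that $|C'|>|C|$. The level of $C'$ at $s'$ is at least $R$, so $|C'|s_j\ge R$ for every $j\in C'\setminus\{i\}$. Also $|C'|s_i\ge|C|s_i\ge R$. Thus $C'$ has level at least $R$ at $s$ and precedes $C$, a contradiction.\qed
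\end{prf}

By part (b), a winner who raises their bid can only move to smaller trips. We may therefore serve smaller trips with a slightly higher probability, and charge for the difference.

The \emph{Rounded auction} has parameters $\delta\in(0,1/2]$ and $\Lambda>1$. It draws $U$ and $Y$ independently and uniformly from $[0,1)$ and finds the leader $A^*$ of $\A$ for the grid given by $\Lambda$ and $U$. It serves $A^*$ if $A^*\neq\emptyset$ and $Y\le y(|A^*|)$, where
\[
y(a)=1-\delta\,\frac{\ln a}{\ln k}.
\]
Otherwise it serves nobody. By Lemma~\ref{lem:leader}(b), this rule is monotone for every $U$ and $Y$. We charge the critical values for the realized $U$ and $Y$, so the auction is universally strategy-proof. In the next two lemmas, $U$ is fixed and $x_i$ and $q_i$ are expectations over $Y$ only. They still satisfy~\eqref{eq:drop}.

A large trip with a good level is what lowers the price in WMS. The next lemma shows that here such a trip is a source of profit.

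\begin{lemma}\label{lem:large}
Let $i\in A^*$, let $b>a=|A^*|$, and let $R$ be a grid point. If some trip $B$ has $|B|\ge b$ and $\wm(B)\ge R$, then $q_i\ge(y(a)-y(b))\Lambda R/b$.
\end{lemma}

\begin{prf}
Let $i$ bid $t\in[R/b,\Lambda R/b)$. Since $|B|t\ge R$, the level of $B$ is still at least $R$. A trip that contains $i$ and has size less than $b$ has level at most $R$, so it comes after $B$. Hence $x_i(t,s_{-i})\le y(b)$. By monotonicity this holds for all $t<\Lambda R/b$. As $x_i(s)=y(a)$, the claim follows from~\eqref{eq:drop}.\qed
\end{prf}

We can now recover the price formula of WMS with $|A^*|$ in the denominator, at the cost of rounding the numerator.

\begin{lemma}\label{lem:price}
If $\Lambda=\delta^{-2}\ln k$, then every $i\in A^*$ satisfies
\[
q_i\ge(1-\delta)e^{-\delta}\,\frac{\rd{\wm_i^*}}{|A^*|}.
\]
\end{lemma}

\begin{prf}
Let $R=\rd{\wm_i^*}$, which we may assume to be positive, and let $a=|A^*|$ and $b=e^\delta a$. If some trip of size at least $b$ has level at least $R$, then Lemma~\ref{lem:large} gives $q_i\ge(\delta^2/\ln k)\Lambda R/b=R/b$.

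Otherwise, let $i$ bid $t<R/b$, and note that $t<R/a\le s_i$. Trips of size at least $b$ still have level below $R$, and now so do the smaller trips that contain $i$. Some trip without $i$ has level $R$, so $i$ is not served. By~\eqref{eq:drop}, $q_i\ge y(a)R/b\ge(1-\delta)R/b$.\qed
\end{prf}

\begin{theorem}\label{thm:rounded}
For every family of trips of size at most $k$, the Rounded auction with $\Lambda=\delta^{-2}\ln k$ is universally strategy-proof and budget-balanced, and its competitive ratio against $W_1$ is at most
\[
\frac{e^\delta\ln\Lambda}{(1-\delta)(1-1/\Lambda)}.
\]
For large $k$ and $\delta=1/\ln\ln k$, this is $\ln\ln k+O(\ln\ln\ln k)$.
\end{theorem}

\begin{prf}
Assume that $W_1>0$, so that $A^*\ne\emptyset$. By Lemma~\ref{lem:price}, the surplus profit given $U$ is at least $(1-\delta)e^{-\delta}\rd{W_1}$. The variable $\log_\Lambda(W_1/\rd{W_1})$ is uniform on $[0,1)$. Hence $\mathbb E\rd{W_1}=W_1\int_0^1\Lambda^{-u}\,du=W_1(1-1/\Lambda)/\ln\Lambda$.\qed
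\end{prf}

\subsubsection{Example}

Let the trips be $\{0\}$, $\{1\}$ and $B=\{1,\dots,k\}$. Let $s_0=1$, $s_2=\dots=s_k=2/k$ and $s_1\ge\Lambda>2$, so that $W_1=1$. The WMS auction serves $\{1\}$ for a surcharge of only $1/k$, because passenger $1$ could also win through $B$.

Now run the Rounded auction, and suppose that $1$ is a grid point. If passenger $1$ bids $t$, the leader is $\{0\}$ for $t<1/k$, it is $B$ for $1/k\le t<\Lambda$, and it is $\{1\}$ for $t\ge\Lambda$. The passenger is served with probability $0$, $1-\delta$ and $1$, respectively. Thus $q_1=(1-\delta)/k+\delta\Lambda$. The coarse grid postpones the last increase in probability until it can be sold at a high price.

\subsection{Ranked auction}

To use the weaker benchmark $W_d$, we let trips of different sizes share the probability of being served. A \emph{system of classes of width $\rho$} is a list $\A_1,\A_2,\dots$ of disjoint subfamilies of $\A$ with two properties. The sizes of two trips in the same class differ by a factor of at most $\rho$. If $c'<c$, every trip of $\A_c$ is at least twice as large as every trip of $\A_{c'}$. We put $d+1$ empty classes at the start of the list, so that the ranks used below always exist.

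Here the grid consists of the powers of two. Let $C_c$ be the leader of class $c$ and let $V_c$ be its level. Rank the classes by decreasing level, breaking ties in favor of the larger index. Let $c_j$ be the class of rank $j$ and let $V_{(j)}$ be its level. Define
\[
\lambda=2\log_2k,\qquad \omega_1=2+2\log_2\lambda,\qquad \omega_{j+1}=1+\log_2\omega_j .
\]
Every $\omega_j$ is at least $1$, and $\omega_d=O(\ln^{(d+1)}k)$ for fixed $d$. For $1\le j\le d$, let
\[
g_j=\max\Bigl\{0,\ 1-\frac{\log_2(V_{(j)}/V_{(j+1)})}{\omega_j}\Bigr\}
\]
if $V_{(j+1)}>0$, and let $g_j=0$ otherwise. Also let $g_0=g_{d+1}=0$ and $K=3(d+1)(d+2)/2$.

The \emph{Ranked auction} picks class $c$ with probability $\mu_c(V)$ and serves $C_c$, where
\[
\mu_{c_j}(V)=\frac{3(d+2-j)+g_{j-1}-g_j}{K}\qquad(1\le j\le d+1)
\]
and all other classes have probability $0$. These probabilities add up to $1$. The term $g_j$ moves probability from rank $j$ to rank $j+1$ when their levels are close. Since $0\le g_j\le1$, the following holds even when we compare two different vectors of levels:
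\begin{equation}\label{eq:rank}
\text{a rank $j\le d+1$ gets at least $1/K$ more than any later rank.}
\end{equation}
In particular, each of the first $d+1$ ranks gets at least $1/K$.

The next lemma says that a class never gains from the improvement of other classes.

\begin{lemma}\label{lem:subst}
If $V\le V'$ coordinatewise and $V_c=V'_c$, then $\mu_c(V')\le\mu_c(V)$.
\end{lemma}

\begin{prf}
The rank of $c$ under $V'$ is not earlier than under $V$. If it is later, or exceeds $d+1$, the claim follows from~\eqref{eq:rank} and the definition of $\mu$. Otherwise $c$ has the same rank $j\le d+1$ under both vectors. Then $V'_{(j)}=V_{(j)}$, and no other order statistic decreases. So $g_{j-1}$ does not increase and $g_j$ does not decrease.\qed
\end{prf}

\begin{lemma}\label{lem:mono}
Let $t<s_i$, and let $C^t_e$ and $V^t_e$ be the leader and the level of class $e$ at $(t,s_{-i})$. Then
\begin{equation}\label{eq:loss}
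x_i(s)-x_i(t,s_{-i})=\sum_{e:\,i\notin C_e}\bigl(\mu_e(V^t)-\mu_e(V)\bigr)+\sum_{e:\,i\in C_e\setminus C^t_e}\mu_e(V^t),
\end{equation}
and every term on the right is nonnegative. In particular, the Ranked auction is strategy-proof in expectation.
\end{lemma}

\begin{prf}
We have $1-x_i(s)=\sum_{e:\,i\notin C_e}\mu_e(V)$, and similarly at $(t,s_{-i})$. If $i\notin C_e$, then Lemma~\ref{lem:leader}(a) gives $C^t_e=C_e$ and $V^t_e=V_e$. This proves~\eqref{eq:loss}. Since $V^t\le V$, Lemma~\ref{lem:subst} shows that the terms of the first sum are nonnegative.\qed
\end{prf}

There are two sources of profit. The first is competition inside one class.

\begin{lemma}\label{lem:inside}
Let $R$ be a power of two with $V_{(d+1)}<R$. Suppose that no set of at most $d$ passengers meets all trips $A\in\bigcup_c\A_c$ with $\wm(A)\ge R$. Then the Ranked auction has surplus profit at least $R/(\rho K)$.
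\end{lemma}

\begin{prf}
At most $d$ classes have level at least $R$. So for one of them, say $c$, no passenger belongs to all its trips of level at least $R$. Let $i\in C_c$ bid $t<R/(\rho|C_c|)\le s_i$. All trips of $\A_c$ that contain $i$ now have level below $R$, so $i\notin C_c^t$ and $V_c^t\ge R$. Hence $c$ has rank at most $d$ under $V^t$, and it contributes at least $1/K$ to the second sum of~\eqref{eq:loss}. By~\eqref{eq:drop}, $q_i\ge R/(\rho K|C_c|)$. Now sum over $i\in C_c$.\qed
\end{prf}

The second source is the threat of losing probability to a class of smaller trips.

\begin{lemma}\label{lem:across}
Let $c'<c$, let $T\le V_c$ be a power of two, and let $0<\gamma\le1/K$. Suppose that $c$ has rank at most $d+1$ when $V_c$ is replaced by $T$. Suppose also that $\mu_{c'}$ increases by at least $\gamma$ when $V_c$ is replaced by $T/2$. Then the Ranked auction has surplus profit at least $\gamma T/(2\rho)$.
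\end{lemma}

\begin{prf}
At least half of the passengers of $C_c$ are outside $C_{c'}$. Let such a passenger $i$ bid $t<T/(\rho|C_c|)\le s_i$. Every trip of $\A_c$ that contains $i$ now has level at most $T/2$.

If $V^t_c\ge T$, then $i\notin C^t_c$ and $c$ has rank at most $d+1$ under $V^t$. So $c$ contributes at least $1/K$ to the second sum of~\eqref{eq:loss}. Otherwise $V^t\le V^-$, where $V^-$ is $V$ with $V_c$ replaced by $T/2$. Since $V^t_{c'}=V_{c'}$, Lemma~\ref{lem:subst} gives $\mu_{c'}(V^t)\ge\mu_{c'}(V^-)\ge\mu_{c'}(V)+\gamma$. So $c'$ contributes at least $\gamma$ to the first sum. In both cases \eqref{eq:drop} gives $q_i\ge\gamma T/(\rho|C_c|)$, and we sum over $i\in C_c\setminus C_{c'}$.\qed
\end{prf}

It remains to handle the case of $d+1$ good classes. The idea is that either some rank pays enough, or its level is within a factor $\omega_j$ of $V_{(d+1)}$. In the latter case the next rank can be charged with the exponentially smaller parameter $\omega_{j+1}$.

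\begin{lemma}\label{lem:many}
Suppose that $R=V_{(d+1)}>0$. Then one of the following has surplus profit at least $R/(2\rho K\omega_d)$: the Ranked auction, or the Rounded auction on $\bigcup_c\A_c$ with $\delta=1/2$ and $\Lambda=\lambda^2$.
\end{lemma}

\begin{prf}
First suppose that $c_j>c_{j+1}$ and $V_{(j+1)}\ge R$ for some $j\le d+1$, and let $T=V_{(j+1)}$. At level $T$, class $c_j$ stays ahead of $c_{j+1}$ and keeps its rank. At level $T/2$, it yields rank $j$ to $c_{j+1}$. By~\eqref{eq:rank}, Lemma~\ref{lem:across} applies with $\gamma=1/K$ and gives surplus profit at least $R/(2\rho K)$.

Now assume that there is no such $j$. Because ties favor the larger index, this implies
\begin{equation}\label{eq:chain}
c_1<\dots<c_{d+1}\qquad\text{and}\qquad V_{(j+1)}\le V_{(j)}/2\quad(1\le j\le d+1).
\end{equation}
For $j\le d+1$, let $h_j=\log_2(V_{(j)}/R)\ge0$.

\emph{Case 1: $h_1+1>\omega_1$}, that is, $V_{(1)}>2\lambda^2R$. We use the Rounded auction, and $\rd{\cdot}$ refers to its grid. Its leader satisfies $\wm(A^*)>V_{(1)}/\lambda^2>2R$, so $A^*$ lies in one of the classes $c_1,\dots,c_d$. By~\eqref{eq:chain}, the trip $B=C_{c_{d+1}}$ has size at least $2|A^*|$, and it has $\wm(B)\ge R$. We apply Lemma~\ref{lem:large} with $b=2|A^*|$ and the grid point $\rd R$. Since $y(a)-y(2a)=1/\lambda$, the surplus profit given $U$ is at least $\lambda\rd R/2$. With probability $1/2$ we have $\rd R\ge R/\lambda$. So the surplus profit is at least $R/4$, which suffices as $K\ge9$.

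\emph{Case 2: $h_1+1\le\omega_1$.} Let $j\le d$ be the largest index with $h_j+1\le\omega_j$, and halve the level of $c_{j+1}$. The first $j$ ranks do not change, and by~\eqref{eq:chain} the $(j+1)$-th largest level is halved. Since $h_j-h_{j+1}+1\le\omega_j$, the term $g_j$ decreases by exactly $1/\omega_j$. Hence $\mu_{c_j}$ increases by $1/(K\omega_j)$. Lemma~\ref{lem:across}, with $c=c_{j+1}$, $c'=c_j$ and $T=V_{(j+1)}$, shows that the Ranked auction has surplus profit at least
\[
\frac{2^{h_{j+1}}R}{2\rho K\omega_j}.
\]
If $j=d$, this is the claimed bound. If $j<d$, the choice of $j$ gives $h_{j+1}>\omega_{j+1}-1=\log_2\omega_j$, so the bound is at least $R/(2\rho K)$.\qed
\end{prf}

Finally, we choose the system of classes without looking at the bids.

\begin{theorem}\label{thm:upper}
For every $d\ge1$ and every family of trips of size at most $k$, there is an auction that is strategy-proof in expectation, individually rational, budget-balanced, and $8(2d+3)4^dK\omega_d$-competitive against $W_d$. For fixed $d$, this ratio is $O(\ln^{(d+1)}k)$.
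\end{theorem}

\begin{prf}
Call $\lfloor\log_2|A|\rfloor$ the \emph{scale} of trip $A$. Given a modulus $\nu\ge2$ and a residue $z$, discard the scales congruent to $z$ modulo $\nu$. The remaining nonnegative integers form runs of at most $\nu-1$ consecutive scales. Taking the trips of each run as one class gives a system of classes of width $2^{\nu-1}$.

The auction picks uniformly one of the $2d+3$ pairs $(\nu,z)$ with $\nu\in\{2,2d+1\}$. It then runs one of the two auctions of Lemma~\ref{lem:many}, each with probability $1/2$. All these systems have width at most $\rho=4^d$. Every component has the stated incentive and budget properties and a nonnegative surplus profit.

Assume that $W_d>0$, and let $R>W_d/2$ be the largest power of two that is at most $W_d$. Let $E$ be the set of scales of the trips with $\wm(A)\ge R$. If $|E|\ge2d+1$, then $d+1$ of these scales have the same parity. So one pair with $\nu=2$ has $V_{(d+1)}\ge R$, and Lemma~\ref{lem:many} applies. If $|E|\le2d$, then one pair with $\nu=2d+1$ discards no scale of $E$. For this pair, Lemma~\ref{lem:many} applies if $V_{(d+1)}\ge R$, and Lemma~\ref{lem:inside} applies otherwise. In every case, one of the $2(2d+3)$ equally likely components has surplus profit at least $R/(2\rho K\omega_d)$.\qed
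\end{prf}

\section{Lower bounds on the competitive ratio}\label{sec:lower}

The Rounded auction earns its profit by selling small increases in probability. We now build a family of trips in which every auction has to do this, and in which the increases accumulate along long sequences of profiles. Since probabilities are at most $1$, one of the increases must be small.

\subsection{A layered family of trips}

Fix $d\ge1$ and a real number $G\ge2$, and let $\kappa=G^2$. Define $L_0=1$, $\Gamma_0=\kappa e^G$ and, for $j\ge0$,
\[
T_j=\lceil2\kappa\Gamma_j\rceil,\qquad L_{j+1}=T_j(L_j+1),\qquad \Gamma_{j+1}=(\kappa\Gamma_j)^{T_j}.
\]
Let $L=L_d$, $M=dL$, $\eta=1/(LM)$ and $N=\lceil\Gamma_d/\eta\rceil$.

The passengers are divided into \emph{layers} $1,\dots,L$. Layer $\ell$ consists of $M$ disjoint \emph{groups}, each with $n_\ell=N^{L-\ell}$ passengers. A nonempty union of groups $A$ is a trip if, for the first layer $\ell$ that it meets, $A$ omits at most $d$ of the groups in the layers after $\ell$.

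This family can arise from reserve prices with a monotone and subadditive cost. Take $r_i=1$, let $\cost(A)=|A|$ for trips, and let $\cost(A)=|A|+1$ for the other nonempty sets. Subadditivity holds because a union of trips is a trip. With these costs, the surplus profit is the entire profit.

A \emph{pattern} is a vector $P\in[\eta,\infty)^L$, and layer $\ell$ is \emph{raised} if $P_\ell>\eta$. A pattern defines a random profile as follows. In each layer $\ell$, choose a group $u_\ell$ uniformly and independently. Its members have surplus $P_\ell/n_\ell$, and the other passengers of the layer have surplus $\eta/n_\ell$.

Fix an individually rational auction that is strategy-proof in expectation. Let $X_\ell(P)$ be the probability that $u_\ell$ is served, over both the random profile and the auction's coins, and let
\[
\pi_\ell(P)=\int_\eta^{P_\ell}\bigl(X_\ell(P)-X_\ell(z,P_{-\ell})\bigr)\,dz .
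\]

\begin{lemma}\label{lem:pattern}
For every pattern $P$, the following hold.
\begin{enumerate}
\item[(a)] $X_\ell(P)$ is nondecreasing in $P_\ell$.
\item[(b)] If $\ell<\ell'$ and $P_{\ell'}=\eta$, then $X_{\ell'}(P)\ge X_\ell(P)-1/L$.
\item[(c)] The expected surplus profit is at most $1+\sum_\ell\pi_\ell(P)$.
\item[(d)] If $d+1$ coordinates of $P$ lie in $[Z,\Gamma_d]$, then $W_d\ge Z$ for every choice of the groups $u_\ell$.
\end{enumerate}
\end{lemma}

\begin{prf}
The members of a group are always served together. By Theorem~\ref{thm:myerson}, the probability of serving a group is therefore nondecreasing in the bid of each of its members. This gives (a).

For (b), neither the profile nor the served trip depends on $u_{\ell'}$. A trip that contains $u_\ell$ omits at most $d$ of the $M$ groups of layer $\ell'$. So the probability that $u_\ell$ is served and $u_{\ell'}$ is not is at most $d/M=1/L$.

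For (c), fix the profile and a group of $n$ passengers, each with surplus $V/n$. Let $f(z)$ be the probability of serving this group when all its members bid $z/n$ instead. If only one member lowers their bid to $t$, the probability is at least $f(nt)$. By~\eqref{eq:pay}, the group contributes at most
\[
n\int_0^{V/n}\bigl(f(V)-f(nt)\bigr)\,dt\le\eta+\int_\eta^V\bigl(f(V)-f(z)\bigr)\,dz .
\]
The last integral vanishes for groups other than $u_1,\dots,u_L$. Summing over all $LM=1/\eta$ groups and taking expectations gives (c).

For (d), let $|D|\le d$. Some $u_\ell$ with $Z\le P_\ell\le\Gamma_d$ is disjoint from $D$. Let $A$ consist of $u_\ell$ and all groups of later layers that are disjoint from $D$. This is a trip. Every passenger of a later layer has surplus at least $\eta N/n_\ell\ge P_\ell/n_\ell$. Hence $\wm(A)\ge P_\ell\ge Z$.\qed
\end{prf}

\subsection{Finding a profile of low profit}

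We look for a pattern whose $d+1$ largest coordinates all pay little compared with the smallest of them. The induction adds one such coordinate at a time. It is important that the next lemma allows arbitrary coordinates outside the interval $J$.

\begin{lemma}\label{lem:induction}
Let $0\le j\le d$ and $a\ge1$. Let $J$ be an interval of $L_j$ layers, and let $P$ be a pattern with no raised layer in $J$. There is a pattern $P'$, equal to $P$ outside $J$, whose raised layers in $J$ are $\ell_1<\dots<\ell_m$ with $m\ge j+1$, and such that
\begin{enumerate}
\item[(i)] $P'_{\ell_1}\ge\kappa a$, $P'_{\ell_m}\le a\Gamma_j$, and $P'_{\ell_{h+1}}\ge\kappa P'_{\ell_h}$ for all $h<m$;
\item[(ii)] $\displaystyle\sum_{h=m-j}^m\pi_{\ell_h}(P')\le\Bigl(\frac1G+\frac j\kappa\Bigr)Z$, where $Z=P'_{\ell_{m-j}}$.
\end{enumerate}
\end{lemma}

\begin{prf}
We use induction on $j$. The case $j=0$, where $J=\{\ell\}$, is the usual equal-revenue argument. Let $f(z)=X_\ell(z,P_{-\ell})$ and $F(z)=\int_\eta^zf$. Then $\pi_\ell(z,P_{-\ell})\le zf(z)-F(z)$ and $0\le F(z)/z\le1$, so
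\[
\int_{\kappa a}^{\kappa ae^G}\frac{\pi_\ell(z,P_{-\ell})}{z}\,\frac{dz}z\le\Bigl[\frac{F(z)}z\Bigr]_{\kappa a}^{\kappa ae^G}\le1 .
\]
The measure $dz/z$ of this interval is $G$. Hence some $z$ in it has $\pi_\ell(z,P_{-\ell})\le z/G$, and we set $P'_\ell=z$.

Now assume the lemma for some $j<d$, and let $|J|=L_{j+1}$. Split $J$ into $T=T_j$ consecutive intervals $J_1,\dots,J_T$ of $L_j+1$ layers each. Let $e_t$ be the last layer of $J_t$, and let $a_t=a(\kappa\Gamma_j)^{t-1}$. Starting from $P^0=P$, obtain $P^t$ from $P^{t-1}$ in two steps. First set coordinate $e_t$ to $a_{t+1}$. Then apply the induction hypothesis to the resulting pattern, with the interval $J_t\setminus\{e_t\}$ and the number $a_t$. Let $Z_t\ge\kappa a_t$ be the value $Z$ given by this application.

For every $t\ge1$, the pattern $P^t$ satisfies (i) for $J$ and $j+1$. Its last $j+2$ raised layers in $J$ are $e_t$ and the $j+1$ layers controlled by the induction hypothesis, and the smallest of their coordinates is $Z_t$. So it suffices to find $t$ with $\pi_{e_t}(P^t)\le Z_t/\kappa$.

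Let $\ell_1<\dots<\ell_m$ be the raised layers of $P^T$ in $J$. Let $Q^h$ agree with $P^T$ on $\ell_1,\dots,\ell_h$ and with $P$ elsewhere, and define
\[
\Delta_h=X_{\ell_h}(Q^h)-X_{\ell_h}(Q^{h-1})\qquad(1\le h\le m).
\]
By Lemma~\ref{lem:pattern}(a), $\Delta_h\ge0$. By Lemma~\ref{lem:pattern}(b), for $h\ge2$,
\[
\Delta_h\le X_{\ell_h}(Q^h)-X_{\ell_{h-1}}(Q^{h-1})+1/L .
\]
The sum telescopes, and $\sum_h\Delta_h\le1+m/L\le2$. The layers $e_1,\dots,e_T$ all occur among the $\ell_h$, so $\Delta_h\le2/T$ for some $h$ and $t$ with $\ell_h=e_t$. For this pair, $Q^h=P^t$, and $Q^{h-1}$ is $P^t$ with coordinate $e_t$ reset to $\eta$. Using Lemma~\ref{lem:pattern}(a) again, we get
\[
\pi_{e_t}(P^t)\le a_{t+1}\Delta_h\le\frac{2\kappa\Gamma_ja_t}{T}\le a_t\le\frac{Z_t}\kappa .
\]
Thus $P'=P^t$ has the required properties.\qed
\end{prf}

\begin{theorem}\label{thm:lower}
As $k\to\infty$, we have $\alpha_1(k)\ge(\frac12-o(1))\ln\ln k$, and $\alpha_d(k)\ge(1-o(1))\ln^{(d+1)}k$ for every fixed $d\ge2$. These bounds hold even for instances with at most $k$ passengers in total.
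\end{theorem}

\begin{prf}
Apply Lemma~\ref{lem:induction} with $j=d$ and $a=1$ to the pattern with no raised layer. The resulting pattern $P'$ has $Z\ge\kappa$. Layers that are not raised have $\pi_\ell=0$. The raised layers before $\ell_{m-d}$ have $\pi_\ell\le P'_\ell$, and by (i) these coordinates add up to at most $Z/(\kappa-1)\le2Z/\kappa$. By Lemma~\ref{lem:pattern}(c), some choice of the groups $u_\ell$ gives surplus profit at most
\[
1+\frac{2Z}\kappa+\Bigl(\frac1G+\frac d\kappa\Bigr)Z\le\Bigl(1+\frac{d+3}G\Bigr)\frac ZG .
\]
By Lemma~\ref{lem:pattern}(d), $W_d\ge Z$ at this profile. So the competitive ratio is at least $G-d-3$.

It remains to bound the number $n$ of passengers, for fixed $d$ and $G\to\infty$. We have $n\le2MN^{L-1}\le N^L$. By induction, $L_j\le\Gamma_j$ and $\kappa\le\Gamma_j$ for all $j$. Hence $\ln N=O(\ln\Gamma_d)$ and
\[
\ln n=O(L_d\ln\Gamma_d)=O\bigl(T_{d-1}^2L_{d-1}\ln\Gamma_{d-1}\bigr).
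\]
Note that $\ln T_0=G+O(\ln G)$. For $d=1$, this gives $\ln\ln n\le2G+O(\ln G)$.

For $d\ge2$, we have $\ln n\le\Gamma_{d-1}^{O(1)}$ and $\ln\Gamma_{j+1}\le\Gamma_j^{O(1)}$. Taking two more logarithms gives $\ln^{(3)}n\le\ln^{(2)}\Gamma_{d-1}+O(1)$ and $\ln^{(3)}\Gamma_{j+1}\le\ln^{(2)}\Gamma_j+O(1)$. Iterating these inequalities, we obtain
\[
\ln^{(d+1)}n\le\ln^{(2)}\Gamma_1+O(1)=G+O(\ln G).
\]
So, for any fixed $\varepsilon\in(0,1/2)$ and all large $k$, we have $n\le k$ if we choose $G=(\frac12-\varepsilon)\ln\ln k$ for $d=1$, and $G=(1-\varepsilon)\ln^{(d+1)}k$ for $d\ge2$.\qed
\end{prf}

Together with the auctions of Section~\ref{sec:auctions}, this gives our main result.

\begin{theorem}\label{thm:main}
For every fixed $d\ge1$, $\alpha_d(k)=\Theta(\ln^{(d+1)}k)$ as $k\to\infty$. Moreover, $(\frac12-o(1))\ln\ln k\le\alpha_1(k)\le(1+o(1))\ln\ln k$.
\end{theorem}

\begin{prf}
Combine Theorems~\ref{thm:rounded}, \ref{thm:upper} and~\ref{thm:lower}.\qed
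\end{prf}

\section{Conclusion and future research}\label{sec:conclusion}

Without downward closure, no fixed number of deleted passengers makes a constant fraction of the single-price benchmark attainable. The loss nevertheless grows very slowly, and for one deletion a small change to WMS attains the optimal order. The improvement is asymptotic. For a car with three seats, the ratio $k$ of WMS is better than the bound of Theorem~\ref{thm:rounded}. Our results matter for large alternatives, such as the set of all passengers served by a fleet.

Three questions remain open. The first is the leading constant of $\alpha_1(k)$, which we have only placed between $1/2$ and $1$. The second is whether universally strategy-proof auctions attain the optimal order for $d\ge2$. The third is whether the ratio becomes bounded when $d$ grows slowly with $k$. Theorem~\ref{thm:upper} does not decide this, because its constant grows with $d$.

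\appendix

\section{Downward closed alternatives}\label{app:dc}

For comparison, we check that the sampling argument of Fiat et al.~\cite{FGHK} gives a constant ratio for our benchmark under downward closure. Karlin et al.~\cite{KNP} prove a result of the same kind, and we claim no novelty here.

\begin{theorem}
If every nonempty subset of a trip is a trip, then there is a universally strategy-proof and individually rational auction that is $8$-competitive against $W_1$.
\end{theorem}

\begin{prf}
Split $I$ uniformly at random into $S$ and $S'$. Let $F$ and $F'$ be the largest values of $\wm$ among the trips inside $S$ and inside $S'$, respectively. If $0<F\le F'$, serve the largest trip $A\subseteq S'$ with $\wm(A)\ge F$, breaking ties by a fixed order. Otherwise serve nobody.

If $i\in A$ raises their bid, no trip of size at least $|A|$ newly qualifies, so $A$ is still served. If $i$ bids below $F/|A|$, a qualifying trip that contains $i$ would be larger than $A$, so there is none. Thus the rule is monotone, $q_i=F/|A|$ for $i\in A$, and the surplus profit is $F$ whenever $F\le F'$. By symmetry, its expectation is at least $\frac12\mathbb E\min\{F,F'\}$.

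Let $B$ maximize $\wm$. If $|B|\ge2$, split $B$ into pairs and at most one triple. The smaller side of a pair has expected size $1/2$, and that of a triple has expected size $3/4$. So $\mathbb E\min\{|B\cap S|,|B\cap S'|\}\ge|B|/4$, and hence $\mathbb E\min\{F,F'\}\ge\wm(B)/4$. If $B=\{i\}$, the minimum is attained by the side without $i$. In expectation, that side contains half of the best trip without $i$, so $\mathbb E\min\{F,F'\}\ge\wm_i^*/2$. In both cases the surplus profit is at least $W_1/8$.\qed
\end{prf}

\end{document}
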